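# On the Noise Cost of Output Allocation in LTI Systems: How Much Redundancy Can Be Spent on Privacy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output allocation conceals the $m$ inputs of a plant by injecting a mask into a $q$-dimensional subspace of its $p$ outputs. We ask how much this amplifies sensor noise for the legitimate user, when the subspace is chosen optimally for the plant. We consider stable discrete-time plants without unit-circle zeros, and LTI reconstructors that cancel the mask exactly. The answer is governed by the number $k=p-m-q$ of spare outputs. For off-line reconstruction, the worst-case mean-square amplification over plants of all orders is exactly $(p-m-1)/(k-1)$ if $k\ge2$. Over plants of order at most $n$, it is asymptotic to $q\log n$ if $k=1$, and it is infinite at a finite order if $k=0$. For $k\ge 1$, the worst-case amplification of the peak gain is of exact order $n^{1/k}$. With a fixed reconstruction delay, even a one-dimensional mask can be arbitrarily costly. For minimum-phase plants of bounded condition number, six spare outputs restore a real-time bound independent of the order, while two do not.

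**Index Terms:** Output Redundancy, Output Allocation, System Invertibility, Performance Limitations.

## I. Introduction

This paper determines how much accuracy is lost when the redundant outputs of a linear system are used to hide its input.

Yang, Gallo, Barboni, Ferrari, Serrani and Parisini [1] proposed to mislead an eavesdropper by adding a disturbance confined to a subspace $\mathscr D=\operatorname{Im}D$ of the output space. We call $\mathscr D$ the *key*. The legitimate user knows the key but not the disturbance, and recovers the input by system inversion. We add sensor noise to their model and consider the discrete-time system

$$x^+=Ax+Bu,\qquad y_d=Cx+Dd+v,\tag{1}$$

where $u\in\mathbb R^m$, $y_d\in\mathbb R^p$, the mask $d\in\mathbb R^q$ is arbitrary, and $v$ is white with identity covariance.

Recovery requires $q\le p-m$ [1, Theorem 1]. In the terminology of [1], a plant with $p>m$ is *strongly output-redundant* (SOR) if $\operatorname{rank}C=m$, and *weakly output-redundant* (WOR) if $\operatorname{rank}C=p$. An SOR plant never excites some output directions, and these can be masked at no cost. A WOR plant excites an $m$-dimensional subspace that moves with frequency, and one constant key must keep away from all of its positions. This leads to our question:

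*If the designer knows a WOR plant and selects the best key of dimension $q$, by what factor can the reconstruction noise still increase?*

Table I gives the answer in terms of the number $k=p-m-q$ of *spare outputs*.

| Criterion | $k=0$ | $k=1$ | $k\ge2$ |
|---|---|---|---|
| Mean square, off-line | $\infty$ | $(q+o(1))\log n$ | $\dfrac{p-m-1}{k-1}-o(1)$ |
| Peak gain, off-line | $\infty$ | $\Theta(n)$ | $\Theta(n^{1/k})$ |
| Mean square, fixed delay | $\infty$ | $\infty$ | $\infty$ |

*Table I. Amplification under the best key, for the worst WOR plant of order at most $n$ that satisfies Assumption 1 below. The dimensions $p,m,q$ are fixed and $n$ is large.*

### A. Brief Literature Review

The analysis in [1] is noise-free. It establishes left-invertibility, which does not bound the gain of the inverse.

Removing the mask amounts to compressing the output by a constant matrix. For $k=0$ this is the classical squaring-down problem, studied through the zeros it creates [2], [3]. Tall transfer matrices, on the other hand, generically have no zeros [4]. These results concern the existence and location of zeros rather than the size of the best inverse.

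The closest quantitative results are static. Pakrooh et al. [5], in the spirit of [6], show that complex random compression of a complex model multiplies the mean Cramér–Rao bound by $(p-m)/k$. Epperly and Webber [7] give exact errors for least squares with real and complex random orthonormal sketches, and prove these sketches minimax optimal. For a *real static* model, the factor $(p-m-1)/(k-1)$ follows from such formulas, and we do not claim it as new.

Our problem differs in two respects. First, the key is real while the frequency response is complex, so the rotational invariance behind the static formulas is unavailable. Second, the key is chosen *after* the plant is known. A known static model can be compressed without loss, so lower bounds for data-independent sketches do not apply. We show that dynamics can remove the entire advantage of knowing the plant. We also find the growth rates where the static averages diverge.

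Several tools are borrowed. Lemma 1 uses the standard Laplace-transform treatment of Gaussian quadratic forms [8]. The length estimate in Lemma 3 is a crude form of Spijker's lemma [9]. The averaging in Lemma 5 is familiar from max–min potential problems on spheres [10]. Our real-time upper bound uses Fuhrmann's reduction to minors [11] and Wolff's proof of the corona theorem [12], with Uchiyama's lemma (see [13]).

### B. Contributions and outline of the paper

Under Assumption 1, and for the reconstructors of Definition 1, the contributions are the following.

1. We exhibit WOR plants for which every key of the maximal dimension $p-m$ has infinite cost (Theorem 1).
2. We determine the worst-case off-line cost for every $k\ge1$. For $k\ge2$, a uniformly random key achieves, in expectation, the best mean-square guarantee valid for all orders (Theorem 2).
3. We prove that no amount of redundancy bounds the cost when the delay is fixed (Theorem 3).
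4. For minimum-phase plants of bounded condition number, we prove an order-independent real-time bound for $k\ge6$ and rule one out for $k=2$ (Theorem 4). The cases $k=3,4,5$ of this last question remain open.

Section II contains notation and estimates for random subspaces. Section III formalizes the problem. Sections IV and V treat off-line and real-time reconstruction. Section VI gives an example, and Section VII concludes.

## II. Notation and Preliminaries

### A. Notation

Throughout,
$$r=p-m,\qquad 1\le q\le r,\qquad k=r-q .$$
A key is a $q$-dimensional subspace $\mathscr D\subset\mathbb R^p$. The columns of $D$ are an orthonormal basis of it, and $P=P_{\mathscr D}=I-DD^\top$. Probabilities and expectations over $\mathscr D$ refer to the uniform (rotation-invariant) distribution.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $M^\dagger$ for the pseudoinverse. Integrals over the unit circle $\mathbb T$ are normalized. We set $\|F\|_2^2=\int_{\mathbb T}|F|^2$ and $\|F\|_\infty=\operatorname{ess\,sup}_{\mathbb T}\|F\|$, and $H^2$ is the Hardy space of the unit disc.

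The letter $c$ denotes positive constants that depend only on $p$ and may change at each occurrence. Constants $c_\tau$ may also depend on a delay $\tau$. Logarithms are natural.

### B. Preliminaries on random subspaces

For $M\in\mathbb C^{p\times m}$ of full column rank, define $\delta=\delta(M,\mathscr D)\in[0,1]$ by
$$\delta^2=\frac{\det(M^*PM)}{\det(M^*M)}=\det\big(D^\top(I-MM^\dagger)D\big).\tag{2}$$
The two expressions agree by evaluating the Gram determinant of $[M\ \ D]$ in two ways. The eigenvalues of $(M^*M)^{-1}M^*PM$ lie in $[0,1]$ and have product $\delta^2$. Hence
$$M^*PM\succeq\delta^2M^*M.\tag{3}$$
Moreover, $\delta$ is the product of the $q$ singular values of the contraction $(I-MM^\dagger)D$. It is therefore a $q$-Lipschitz function of $MM^\dagger$.

**Lemma 1.** *Let $\Pi$ be an orthogonal projector of rank $h$ on $\mathbb C^p$, let $a\in\mathbb C^p$ be a unit vector, and let $\xi$ be a real standard Gaussian vector. For $t\ge0$,*
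$$\mathbb E\big[|a^*\xi|^2e^{-t|\Pi\xi|^2}\big]\le\mathbb E\,e^{-t|\Pi\xi|^2}\le(1+2t)^{-h/2}.$$

*Proof.* We have $|\Pi\xi|^2=\xi^\top S\xi$, where $S=\operatorname{Re}\Pi$ is symmetric, with eigenvalues $s_j\in[0,1]$ summing to $h$. The middle term equals $\prod_j(1+2ts_j)^{-1/2}$, and $1+2ts_j\ge(1+2t)^{s_j}$. The left term equals the middle term times $a^*(I+2tS)^{-1}a\le1$. ∎

**Proposition 1.** *Let $M\in\mathbb C^{p\times m}$ have full column rank.*

*(i) If $k\ge2$, then $\mathbb E|(PM)^\dagger|^2\le\frac{r-1}{k-1}|M^\dagger|^2$.*

*(ii) If $k=1$ and $0<\varepsilon\le1$, then $\mathbb E\big[|(PM)^\dagger|^2\mathbf 1_{\delta\ge\varepsilon}\big]\le q\big(\log\frac1\varepsilon+3\big)|M^\dagger|^2$.*

*(iii) For all $\varepsilon>0$, $\Pr(\delta\le\varepsilon)\le c\,\varepsilon^{k+1}$.*

*Proof.* Generate $\mathscr D$ by independent real standard Gaussian vectors $\xi_1,\dots,\xi_q$. Let $\Pi_j$ project onto the orthogonal complement in $\mathbb C^p$ of the columns of $[M\ \xi_1\cdots\xi_j]$. Almost surely, $\Pi_j$ has rank $r-j$.

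Fix $l\le m$. Let $a_j$ be the shortest vector with $a_j^*M=e_l^\top$ and $a_j^*\xi_1=\dots=a_j^*\xi_j=0$. Then $a_0^*$ and $a_q^*$ are the $l$-th rows of $M^\dagger$ and $(PM)^\dagger$. The vectors satisfying these constraints form the set $a_j+\operatorname{Im}\Pi_j$, and $a_j\perp\operatorname{Im}\Pi_j$. Imposing the next constraint gives
$$|a_{j+1}|^2=|a_j|^2(1+X_j),\qquad X_j=\frac{|a_j^*\xi_{j+1}|^2}{|a_j|^2\,|\Pi_j\xi_{j+1}|^2}.$$
Condition on $\xi_1,\dots,\xi_j$ and integrate Lemma 1 over $t\in(0,\infty)$. This bounds the conditional mean of $X_j$ by $1/(r-j-2)$ whenever $r-j\ge3$. The resulting product telescopes:
$$\mathbb E|a_j|^2\le\frac{r-1}{r-j-1}|a_0|^2\qquad(j\le\min\{q,r-2\}).\tag{4}$$
Taking $j=q$ and summing over $l$ proves (i).

For (ii), put $T=\varepsilon^{-2}$, $X=X_{q-1}$ and $Y=|\Pi_{q-1}\xi_q|^2$. If $\delta\ge\varepsilon$, then (3) gives $|a_q|^2\le T|a_0|^2$, so $X\le T$. A minimum is at most a convex combination, so
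$$\min(X,T)\le XY\int_0^Te^{-tY}dt+Te^{-TY}.$$
By Lemma 1 with $h=2$, the right side has conditional mean at most $\frac12\log(1+2T)+\frac12\le\log\frac1\varepsilon+2$. By (4), $\mathbb E|a_{q-1}|^2\le q|a_0|^2$. Summing over $l$ proves (ii).

For (iii), let $\eta_j=|\Pi_{j-1}\xi_j|/|\xi_j|$. Equation (2) and Hadamard's inequality give $\delta\ge\eta_1\cdots\eta_q$. Condition on $\xi_1,\dots,\xi_{j-1}$. Then $\eta_j$ is independent of $|\xi_j|$, and $\Pr(|\xi_j|^2\le2p)\ge\frac12$. Lemma 1 with $t=1/(2p\varepsilon^2)$ gives the conditional bound
$$\Pr(\eta_j\le\varepsilon)\le2\Pr\big(|\Pi_{j-1}\xi_j|^2\le2p\varepsilon^2\big)\le c\,\varepsilon^{r-j+1}.$$
For $j<q$ the exponent is at least $k+2$, so $\eta_j^{-(k+1)}$ has conditional mean at most $c$. Applying the bound for $j=q$, and then conditioning successively, yields
$$\Pr(\delta\le\varepsilon)\le c\,\varepsilon^{k+1}\,\mathbb E\prod_{j<q}\eta_j^{-(k+1)}\le c\,\varepsilon^{k+1}.\qquad∎$$

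## III. Problem formalization and the necessity of spare outputs

Let $z$ denote the unit delay, and put $G(z)=C(I-zA)^{-1}B$. After shifting the time index of $u$ by one step, (1) reads $y_d=Gu+Dd+v$.

**Assumption 1.** The realization $(C,A,B)$ is minimal, $A$ is Schur stable, and $G(z)$ has full column rank for every $z\in\mathbb T$.

Such plants are called *admissible*, and all plants below are assumed or shown to be admissible. Without the rank condition, the costs defined next are infinite even when there is no mask.

**Definition 1.** A *reconstructor* for $(G,\mathscr D)$ is a matrix $F\in L^2(\mathbb T)^{m\times p}$ with $FG=I$ and $FD=0$. It has *delay* $\tau\in\{0,1,\dots\}$ if the entries of $z^\tau F$ lie in $H^2$. The mean-square and peak costs are
$$J(G,\mathscr D)=\inf\|F\|_2^2,\qquad K(G,\mathscr D)=\inf\|F\|_\infty,$$
with $\inf\emptyset=\infty$. The cost $J_\tau(G,\mathscr D)$ is the first infimum restricted to reconstructors of delay $\tau$. The unmasked costs correspond to $\mathscr D=0$.

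A reconstructor returns $Fy_d=u+Fv$, so $\|F\|_2^2$ is its error variance. Complex filter coefficients give no advantage, because their real parts define a reconstructor of no larger norm.

The constraint $FD=0$ means $F=FP$, so every reconstructor is a left inverse of $PG$. Pointwise, $(PG)^\dagger$ is the smallest left inverse in both matrix norms, and it annihilates $D$. Consequently,
$$J(G,\mathscr D)=\int_{\mathbb T}|(PG)^\dagger|^2,\qquad K(G,\mathscr D)=\sup_{\mathbb T}\|(PG)^\dagger\|,\tag{5}$$
where the norms are read as $\infty$ wherever $PG$ loses column rank.

**Proposition 2.** *$J(G,\mathscr D)=J(G,0)$ if and only if $\mathscr D\perp\operatorname{Im}C$. Hence an SOR plant has cost-free keys of every dimension $q\le r$, and a WOR plant has none.*

*Proof.* The left inverse of least Frobenius norm is unique, so equality holds exactly when $G^\dagger D=0$ on $\mathbb T$. This means $D^\top G=0$, which by controllability is equivalent to $D^\top C=0$. ∎

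**Problem 1.** For $n\ge p$, determine
$$R_2(n)=\sup_G\inf_{\mathscr D}\frac{J(G,\mathscr D)}{J(G,0)},\qquad R_\infty(n)=\sup_G\inf_{\mathscr D}\frac{K(G,\mathscr D)}{K(G,0)},$$
where $G$ ranges over admissible WOR plants of order at most $n$, and $\mathscr D$ over keys of dimension $q$.

Both quantities are nondecreasing in $n$ and at least one. The next lemma reduces all our lower bounds to single-input plants with $r+1$ outputs.

Call a real polynomial vector $g\in\mathbb R[z]^{r+1}$ *spanning* if its coefficients span $\mathbb R^{r+1}$. Any $g$ can be made spanning by an arbitrarily small perturbation, because $g+\varepsilon(1,z,\dots,z^r)^\top$ is spanning for all but finitely many $\varepsilon$.

**Lemma 2.** *Let $g$ be spanning and nonvanishing on $\mathbb T$, and let $\lambda\ge1$. Then $G=\operatorname{diag}(g,\lambda I_{m-1})$ is an admissible WOR plant of order at most $\deg g+m$. For each of the costs $J$, $J_\tau$ and $K$, the infimum over keys for $G$ is at least the infimum over $q$-dimensional keys for $g$.*

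*The unmasked costs $J$ and $J_\tau$ of $G$ exceed those of $g$ by at most $(m-1)\lambda^{-2}$, and $K(G,0)\le\max\{K(g,0),1\}$.*

*Proof.* A shift register realizes $G$ with $\deg g+m$ states. In a minimal realization, $A$ is nilpotent and $\operatorname{Im}C$ is spanned by the columns of the coefficients of $G$. Hence $G$ is admissible and WOR.

Let $\mathscr D'$ be the projection of a key $\mathscr D$ onto the first $r+1$ coordinates. If $\dim\mathscr D'<q$, then $\mathscr D$ contains a nonzero constant vector in the column space of $G$, and no reconstructor exists. Otherwise, the first row of any reconstructor has the form $(f,0)$, where $f$ is a reconstructor for $(g,\mathscr D')$ with the same delay. The last assertions follow by using block-diagonal reconstructors. ∎

**Theorem 1.** *Let $k=0$. There is an admissible WOR plant of order at most $2r+m+2$ for which $J(G,\mathscr D)=K(G,\mathscr D)=\infty$ for every key.*

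*Proof.* Define the polynomial vector $g$ by
$$g(e^{\mathrm i\omega})=e^{\mathrm i(r+1)\omega}\big(\cos\omega,\ \cos2\omega,\ \dots,\ \cos(r+1)\omega\big)^\top.$$
It is spanning, and its first two entries have no common zero on $\mathbb T$. A key for $g$ is a hyperplane with a real unit normal $w$, so $|Pg|=|\sum_jw_j\cos j\omega|$. The sum is real and has mean zero, so it vanishes somewhere. It is also Lipschitz, so $|Pg|^{-2}$ is not integrable. Apply (5) and Lemma 2. ∎

**Remark 1.** For this plant, almost every key solves the noise-free problem of [1], since $[G(1)\ \ D]$ is nonsingular for almost every $D$. None of these keys admits a reconstructor of finite variance.

## IV. Off-line Reconstruction

We first control a random key at all frequencies simultaneously. We then construct plants on which every key behaves like a random one.

### A. Properties of random keys

**Lemma 3.** *If $G$ has order at most $n$ and $0<\varepsilon\le1$, then*
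$$\Pr\Big(\min_{z\in\mathbb T}\delta(G(z),\mathscr D)\le\varepsilon\Big)\le c\,n\,\varepsilon^k.$$

*Proof.* The matrix $H=\det(I-zA)\,G$ is polynomial of degree less than $n$. On $\mathbb T$,
$$GG^\dagger=\frac{H\operatorname{adj}(H^*H)H^*}{\det(H^*H)}.$$
The real and imaginary parts of each entry are thus quotients of real trigonometric polynomials of degree at most $mn$, with values in $[-1,1]$. Unless it is constant, such a quotient takes each value at most $2mn$ times. Its total variation is therefore at most $4mn$.

The curve $z\mapsto G(z)G(z)^\dagger$ consequently has length at most $cn$, and has an $\varepsilon$-net of at most $cn/\varepsilon$ of its own points. If $\delta\le\varepsilon$ somewhere, then $\delta\le(q+1)\varepsilon$ at a point of the net. Proposition 1(iii) and a union bound finish the proof. ∎

### B. Construction of worst-case WOR plants

The next lemma places rotated copies of a real curve in separate frequency bands of one plant. For a $2\pi$-periodic curve $\gamma$ in $\mathbb R^{r+1}$ and a key $\mathscr D\subset\mathbb R^{r+1}$, put
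$$I(\gamma,\mathscr D,\varepsilon)=\frac1{2\pi}\int_0^{2\pi}\frac{dt}{(|P_{\mathscr D}\gamma(t)|+\varepsilon)^2}.$$

**Lemma 4.** *For each integer $L\ge1$ there is an integer $b$, depending only on $L$ and $r$, with the following property. Let $O_1,\dots,O_L$ be orthogonal matrices and let $N>b$. Let $\gamma$ be a real trigonometric polynomial of degree at most $2N$ with $|\gamma|\equiv1$. Then there is a spanning $g$ of degree at most $bN$ such that $\big||g|-1\big|\le b/N$ on $\mathbb T$ and, for every key,*
$$J(g,\mathscr D)\ge\frac1{L+2}\sum_{j=1}^LI\big(\gamma,O_j^\top\mathscr D,\tfrac bN\big),\tag{6}$$
$$K(g,\mathscr D)\ge\Big(\min_t|P_{\mathscr D}O_1\gamma(t)|+\tfrac bN\Big)^{-1}.\tag{7}$$

*Proof.* Divide $[0,\pi]$ into $L$ equal bands, and divide each band into $L+2$ equal cells. Each cell has length $2\pi/\Omega$, where $\Omega=2L(L+2)$. On the circle $\mathbb R/2\pi\mathbb Z$, choose smooth real functions $\theta_j$ supported in the interior of the $j$-th band and equal to $\pi/2$ on its $L$ inner cells.

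Put $\chi_j=\sin\theta_j$. Let $\chi_0$ be the even function equal to $\cos(\sum_j\theta_j)$ on $[0,\pi]$. Define
$$\psi(\omega)=\sum_{j=1}^L\chi_j(\omega)\,O_j\gamma(\Omega\omega),\qquad\phi(\omega)=\chi_0(\omega)e_1+\mathrm i\big[\psi(\omega)-\psi(-\omega)\big].$$
Then $|\phi|\equiv1$ and $\phi(-\omega)=\overline{\phi(\omega)}$.

Replace $\chi_0,\dots,\chi_L$ by their Fourier partial sums of degree $N$. These smooth functions depend only on $L$, so $\phi$ changes by $O(1/N)$, uniformly in $\gamma$ and the $O_j$. The symmetry is preserved. The result is therefore a Laurent polynomial in $e^{\mathrm i\omega}$ with real coefficients and degree at most $(2\Omega+1)N$. Multiply it by a power of $z$, and perturb it by at most $1/N$ to make it spanning. This defines $g$.

On each inner cell of band $j$, we have $\phi(\omega)=\mathrm iO_j\gamma(\Omega\omega)$, and $\Omega\omega$ runs through a full period. Counting mirror images, there are $2L$ such cells, of total normalized measure $1/(L+2)$. Formula (5) now gives (6) and (7) for large enough $b$. ∎

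**Lemma 5.** *Let $\gamma_N$ be real trigonometric polynomials of degree at most $2N$ with $|\gamma_N|\equiv1$, and let $\beta_N>0$. Let $\Phi$ be a lower semicontinuous function from the keys in $\mathbb R^{r+1}$ to $[0,\infty]$. Suppose that*
$$\liminf_{N\to\infty}\beta_N^{-1}I(\gamma_N,\mathscr D_N,b/N)\ge\Phi(\mathscr D)\tag{8}$$
*whenever $b>0$ and $\mathscr D_N\to\mathscr D$. Then, for each $0<\rho<\mathbb E\Phi$, there is an integer $b$ such that $R_2(bN+m)\ge\rho\beta_N$ for all large $N$.*

*Proof.* Fix $\rho<\rho'<\mathbb E\Phi$. By monotone approximation, there is a continuous $\Phi_0$ with $0\le\Phi_0\le\Phi$ and $\mathbb E\Phi_0>\rho'$. Let $O_1,O_2,\dots$ be equidistributed in the orthogonal group. The averages $L^{-1}\sum_{j\le L}\Phi_0(O_j^\top\mathscr D)$ converge to $\mathbb E\Phi_0$. They are equicontinuous in $\mathscr D$, so the convergence is uniform. For some $L$, therefore,
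$$\frac1{L+2}\sum_{j=1}^L\Phi(O_j^\top\mathscr D)\ge\rho'\qquad\text{for every }\mathscr D.$$

Apply Lemma 4 to these matrices and $\gamma_N$, obtaining $g_N$. Every sequence of keys has a convergent subsequence. Hence (6) and (8) imply
$$\liminf_N\ \beta_N^{-1}\inf_{\mathscr D}J(g_N,\mathscr D)\ge\rho'.$$
Since $J(g_N,0)\to1$, Lemma 2 with $\lambda=N$ completes the proof. ∎

### C. Cost of the best $\mathscr D$

We can now solve Problem 1.

**Theorem 2.** *Fix $p$, $m$ and $q$.*

*(a) If $k\ge2$, every admissible plant satisfies*
$$\mathbb E\,J(G,\mathscr D)\le\frac{r-1}{k-1}\,J(G,0).$$
*Choosing the key with knowledge of the plant cannot improve this constant:*
$$\lim_{n\to\infty}R_2(n)=\frac{r-1}{k-1}.$$

*(b) If $k=1$, then $R_2(n)=(q+o(1))\log n$ as $n\to\infty$.*

*(c) If $k\ge1$, then $c^{-1}n^{1/k}\le R_\infty(n)\le c\,n^{1/k}$ for all $n\ge p$.*

*Proof. Upper bounds.* For (a), apply Proposition 1(i) to $M=G(z)$ and integrate over $\mathbb T$.

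For (b), take $\varepsilon=1/(n\log n)$, and let $\mathcal E$ be the event that $\delta(G(z),\mathscr D)>\varepsilon$ on all of $\mathbb T$. Lemma 3 gives $\Pr(\mathcal E)\ge1-c/\log n$. Proposition 1(ii) gives
$$\mathbb E\big[J(G,\mathscr D)\mathbf 1_{\mathcal E}\big]\le q\big(\log(n\log n)+3\big)J(G,0).$$
Dividing by $\Pr(\mathcal E)$ shows that $R_2(n)\le q\log n+O(\log\log n)$.

For (c), Lemma 3 provides a key with $\delta\ge(cn)^{-1/k}$ on all of $\mathbb T$. By (3) and (5), this key satisfies $K(G,\mathscr D)\le(cn)^{1/k}K(G,0)$.

*Lower bound in (a).* Take $\gamma_N\equiv e_1$, $\beta_N=1$ and $\Phi(\mathscr D)=|P_{\mathscr D}e_1|^{-2}$. Condition (8) is immediate. In $\mathbb R^{r+1}$, the space $\mathscr D^\perp$ has dimension $k+1$. Thus $\Phi$ is distributed as $1+\chi^2_q/\chi^2_{k+1}$, with independent chi-square variables, and
$$\mathbb E\Phi=1+\frac q{k-1}=\frac{r-1}{k-1}.$$
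Lemma 5 gives the claim.

*Lower bound in (b).* Here $r+1=q+2$. In the first three coordinates, put
$$s(t,\theta)=(\cos t,\ \sin t\cos\theta,\ \sin t\sin\theta),\qquad\gamma_N(t)=s(t,Nt).$$
If $t$ and $t'$ lie in one interval of length $2\pi/N$, then $|s(t,Nt)-s(t',Nt)|\le2\pi/N$. As $t$ traverses that interval, $Nt$ runs through a full period. Average over $t$, over $t'$, and over $N$ consecutive intervals. With $\varepsilon=(b+2\pi)/N$, this gives
$$I(\gamma_N,\mathscr D,\tfrac bN)\ge\frac1{4\pi^2}\iint_{[0,2\pi]^2}\frac{dt\,d\theta}{(|Ps(t,\theta)|+\varepsilon)^2}=\frac1{4\pi}\int_{S^2}\frac{w(x)\,dS(x)}{(|Px|+\varepsilon)^2}.\tag{9}$$
The weight $w(x)=\frac2\pi(1-x_1^2)^{-1/2}$ is even and has mean one on the sphere.

Take a $2\times(q+2)$ matrix with orthonormal rows spanning $\mathscr D^\perp$, and let $Z$ consist of its first three columns. Then $|Px|=|Zx|$ on $\mathbb R^3$. If $Z$ has singular values $\sigma_1\ge\sigma_2>0$ and unit null vectors $\pm\nu$, define
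$$\Phi(\mathscr D)=\frac{w(\nu)}{\sigma_1\sigma_2}.$$
Otherwise set $\Phi(\mathscr D)=0$. This function is lower semicontinuous.

To verify (8) with $\beta_N=\log N$, we may assume $\sigma_2>0$. Consider the two caps about $\pm\nu$ that project onto the disc of radius $\varrho<1$ in $\nu^\perp$. Let $w_\varrho$ be the infimum of $w$ on these caps. The projection does not increase area. The map $Z$ multiplies area in $\nu^\perp$ by $\sigma_1\sigma_2$, and the image of the disc contains a disc of radius $\sigma_2\varrho$. Hence the last expression in (9) is at least
$$\frac{w_\varrho}{\sigma_1\sigma_2}\int_0^{\sigma_2\varrho}\frac{t\,dt}{(t+\varepsilon)^2}\ge\frac{w_\varrho}{\sigma_1\sigma_2}\Big(\log\frac{\sigma_2\varrho}{\varepsilon}-1\Big).$$
When $\mathscr D_N\to\mathscr D$, the singular values and the null lines converge. Letting $N\to\infty$ and then $\varrho\to0$ proves (8).

It remains to compute $\mathbb E\Phi$. By invariance under rotations of $\mathbb R^3$, the null line is uniform and independent of the singular values. Therefore $\mathbb E\Phi=\mathbb E\det(ZZ^\top)^{-1/2}$.

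Let $X$ be a $2\times(q+2)$ standard Gaussian matrix, and let $X_j$ denote its first $j$ columns. The matrix $(XX^\top)^{-1/2}X$ has uniformly distributed orthonormal rows and is independent of $XX^\top$. We may thus write $X_3=(XX^\top)^{1/2}Z$ with independent factors. For $j\ge3$, Gram–Schmidt expresses $\det(X_jX_j^\top)$ as a product of independent variables $\chi_j^2\chi_{j-1}^2$, whence
$$\mathbb E\det(X_jX_j^\top)^{-1/2}=\frac{\Gamma(j/2-1)}{2\,\Gamma(j/2)}=\frac1{j-2}.$$
Comparing $j=3$ with $j=q+2$ gives $\mathbb E\Phi=q$. Lemma 5 and the monotonicity of $R_2$ yield $\liminf R_2(n)/\log n\ge q$.

*Lower bound in (c).* Let $s:\mathbb R^{k+1}\to S^{k+1}\subset\mathbb R^{k+2}\subset\mathbb R^{r+1}$ be the usual spherical-coordinate map. For an integer $Q\ge2$, put
$$\gamma(t)=s(t,Qt,\dots,Q^kt).$$
This trigonometric polynomial has degree at most $2Q^k$.

Given $k+1$ target angles, adjust $t$ successively, for $j=0,\dots,k$, by at most $\pi Q^{-j}$, so that $Q^jt$ equals the $j$-th target modulo $2\pi$. Later adjustments change that angle by at most $2\pi/Q$. Hence $\gamma$ passes within $c/Q$ of every point of $S^{k+1}$.

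Every key in $\mathbb R^{r+1}$ meets this sphere, because $q+(k+2)>r+1$. Apply Lemma 4 with $L=1$, $O_1=I$ and $N=Q^k$. For large $Q$, it gives $K(g,0)\le2$ and $K(g,\mathscr D)\ge Q/c$ for every key. By Lemma 2, $R_\infty(bQ^k+m)\ge Q/c$. Monotonicity and $R_\infty\ge1$ extend the bound to all $n\ge p$. ∎

**Remark 2 (Design rule).** A mean-square amplification of at most $\rho>1$ can be guaranteed for all admissible WOR plants if and only if
$$q\le(1-1/\rho)(p-m-1).$$
A uniformly drawn key meets this guarantee in expectation. Such a key requires no model, and it cannot be computed from the plant matrices, which the attacker of [1] knows.

## V. Real-time Reconstruction

Define the condition number
$$\kappa(G)=\frac{\max_{|z|\le1}\|G(z)\|}{\min_{|z|\le1}\sigma_{\min}(G(z))}.$$
We call $G$ *minimum-phase* if $\kappa(G)<\infty$, that is, if $G$ has full column rank on the closed disc. This includes the requirement that $CB$ be injective.

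### A. Long delays and fixed delays

The off-line cost is the limit of causal costs.

**Proposition 3.** *Let $k\ge2$ and let $G$ be minimum-phase. For almost every key, $PG$ has full column rank on the closed disc, and $J_\tau(G,\mathscr D)\to J(G,\mathscr D)$ as $\tau\to\infty$.*

*Proof.* The map $z\mapsto G(z)G(z)^\dagger$ is Lipschitz on the closed disc, so its image has an $\varepsilon$-net of $O(\varepsilon^{-2})$ points. By Proposition 1(iii), $\delta$ vanishes somewhere on the disc with probability $O(\varepsilon^{k-1})$ for every small $\varepsilon$. That probability is therefore zero.

The rational functions without poles in the closed disc form a principal ideal domain. For the remaining keys, $PG$ thus has a left inverse over this ring. Multiplying it on the right by $P$ gives a bounded reconstructor $F_0$ of delay zero. For any $E\in L^2(\mathbb T)^{m\times p}$, the matrix
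$$F_E=F_0+EP(I-GF_0)$$
is a reconstructor and depends continuously on $E$. It equals $(PG)^\dagger$ when $E=(PG)^\dagger$. Taking for $E$ the Fourier partial sum of $(PG)^\dagger$ of degree $\tau$ gives reconstructors of delay $\tau$ that converge to $(PG)^\dagger$. ∎

The convergence is not uniform over plants, even at bounded order.

**Theorem 3.** *For any $1\le q\le r$, there are admissible minimum-phase WOR plants $G_a$, $a>0$, of order at most $r(r+2)+m$, with the following properties. First, $J_0(G_a,0)\le p$. Second, for each delay $\tau$ and all sufficiently small $a$,*
$$J_\tau(G_a,\mathscr D)\ge c_\tau\,a^{-2}\qquad\text{for every key }\mathscr D.$$

*Proof.* Put $z_l=1/(l+2)$ for $0\le l\le r$, and define
$$\beta(z)=\frac1a\prod_{l=0}^r(z-z_l),\qquad g=\Big(1-\sum_{j=1}^rz^j\beta^j,\ \beta,\ \beta^2,\ \dots,\ \beta^r\Big)^\top.$$
The entries of $g$ have distinct degrees, the largest being $r(r+2)$, so $g$ is spanning. The row $f^\circ=(1,z,\dots,z^r)$ satisfies $f^\circ g=1$. Hence $g$ has no zeros and $J_0(g,0)\le r+1$. Let $G_a$ be the plant of Lemma 2 with $\lambda=1$. It suffices to prove the lower bound for $g$.

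Let $f=(f_0,\dots,f_r)$ be a reconstructor of delay $\tau$ for $(g,\mathscr D)$, and put $\Lambda=1+\|f\|_2$. The functions
$$E_0=z^\tau(f_0-1),\qquad E_j=z^\tau(f_j-z^jf_0)\quad(1\le j\le r)$$
lie in $H^2$ and have norm at most $2\Lambda$. The identity $fg=1$ says that $\sum_jE_j\beta^j=0$. Consequently, the functions $S_j=\sum_{l\ge j}E_l\beta^{l-j}\in H^2$ satisfy
$$S_0=S_{r+1}=0,\qquad S_j=E_j+\beta S_{j+1}.\tag{10}$$

On $\mathbb T$ we have $|\beta|\ge a^{-1}\prod_l(1-z_l)=1/\varepsilon$, where $\varepsilon=(r+2)a$. Thus $\|S_{j+1}\|_2\le\varepsilon(\|S_j\|_2+2\Lambda)$. If $\varepsilon\le\frac12$, induction gives $\|S_j\|_2\le4\varepsilon\Lambda$ for every $j$.

At the zeros of $\beta$, (10) gives $E_j(z_l)=S_j(z_l)$. Evaluation at $z_l$ is bounded on $H^2$, so
$$|f(z_l)-f^\circ(z_l)|\le c_\tau\,a\Lambda\qquad(0\le l\le r).$$
Take a unit vector $\xi\in\mathscr D$. Since $f(z_l)\xi=0$, we obtain $|f^\circ(z_l)\xi|\le c_\tau a\Lambda$ for all $l$. The rows $f^\circ(z_l)$ form a fixed invertible Vandermonde matrix. Hence $a\Lambda$ is bounded below by a positive constant independent of $a$ and $\mathscr D$. ∎

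### B. Design of $\mathscr D$ for well-conditioned plants

The plants in Theorem 3 have $\kappa(G_a)\to\infty$. Bounding $\kappa(G)$ does not bound $\kappa(PG)$, so a corona estimate in terms of the smallest singular value of $PG$ over the disc is not enough. We use an integral estimate instead, which can be averaged over keys.

Let $d\mu=\frac2\pi\log\frac1{|z|}\,dA$ on the disc, where $dA$ is area measure. Green's formula reads
$$\int_{\mathbb T}U=U(0)+\int\partial\bar\partial U\,d\mu.\tag{11}$$
In particular, $\int|f'|^2d\mu\le\|f\|_2^2$ for holomorphic $f$. The following version of Wolff's argument is proved in the Appendix.

**Lemma 6.** *Let $f$ be a column with at most $2^p$ entries, holomorphic near the closed disc, with $0<|f|\le1$ on the closed disc. There is a row $h$ with entries in $H^2$ such that $hf=1$ and*
$$\|h\|_2^2\le c\int_{\mathbb T}|f|^{-2}+c\int|f'|^2|f|^{-13/2}\,d\mu.$$

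**Theorem 4.** *(a) If $k\ge6$, every admissible minimum-phase plant, of any order, satisfies*
$$\mathbb E\,J_0(G,\mathscr D)\le c\,\kappa(G)^{13m/2}\,J(G,0).$$

*(b) If $k=2$, there are admissible WOR plants $G_N$, defined for all large $N$ and of order $O(N^2)$, such that $\kappa(G_N)\le c$, $J_0(G_N,0)\le c$, and*
$$J_\tau(G_N,\mathscr D)\ge c_\tau\log N\qquad\text{for every key and every delay }\tau.$$

*Proof.* (a) Scale $G$ so that $\max_{|z|\le1}\|G(z)\|=1$. Then $J(G,0)\ge1$. Let $V$ and $f$ be the columns of $m\times m$ minors of $G$ and $PG$, respectively. By the Cauchy–Binet formula, $f$ is obtained from $V$ by applying the $m$-th compound of $P$, which is a constant orthogonal projector. Together with (2), this gives
$$|f|\le|V|\le1,\qquad|f'|\le|V'|,\qquad|f|=\delta|V|\ge\delta\,\kappa(G)^{-m}.$$

By Proposition 3, almost surely $f$ has no zeros in the closed disc. Let $h$ be the row given by Lemma 6. For each set $S$ of $m$ rows, let $T_S$ be the matrix that selects those rows, and put
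$$F=\sum_Sh_S\operatorname{adj}(T_SPG)\,T_SP.$$
Then $FG=(hf)I=I$, $FD=0$ and $\|F\|_2\le c\|h\|_2$. Moreover, $F$ has delay zero.

Since $k+1\ge7$, Proposition 1(iii) gives $\mathbb E\,\delta(G(z),\mathscr D)^{-13/2}\le c$ at every point of the closed disc. Tonelli's theorem now yields
$$\mathbb E\,J_0(G,\mathscr D)\le c\,\kappa(G)^{13m/2}\Big(1+\int|V'|^2d\mu\Big).$$
The last integral is at most one by (11), whatever the order of the plant.

(b) Define
$$a_1(\zeta)=\frac{\zeta+\zeta^3}2,\qquad a_2(\zeta)=\frac{1+\zeta^4}2,\qquad\alpha(w)=\big(w-\tfrac14\big)\big(w-\tfrac34\big).$$
The polynomials $a_1$ and $a_2$ have no common zero, and $a_j(e^{\mathrm i\omega})=e^{2\mathrm i\omega}\cos j\omega$. In the first four coordinates of $\mathbb R^{r+1}=\mathbb R^{q+3}$, put
$$\Psi(\zeta,\eta,w)=\begin{pmatrix}\alpha(w)\,a_2(\eta)\,a_2(\zeta)\\ \alpha(w)\,a_2(\eta)\,a_1(\zeta)\\ \alpha(w)\,a_1(\eta)\,\zeta^2\\ (w-\frac12)\,\eta^2\zeta^2\end{pmatrix}.$$
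This vector has no zero on the compact set $|w|\le|\eta|\le|\zeta|\le1$. Indeed, if $\alpha(w)=0$, the fourth entry is nonzero. If $\alpha(w)\ne0=a_2(\eta)$, the third is nonzero. Otherwise one of the first two is nonzero.

Let $g_N$ be a spanning perturbation of $\Psi(z,z^N,z^{N^2})$, of size at most $1/N$ on the disc. Let $G_N$ be the plant of Lemma 2 with $\lambda=1$. For large $N$, $|g_N|$ lies between two positive constants on the closed disc. Hence $\kappa(G_N)\le c$. Lemma 6, applied to a constant multiple of $g_N$, gives $J_0(G_N,0)\le c$.

For $\zeta=e^{\mathrm i\omega}$, $\eta=e^{\mathrm i\theta}$ and $w\in[\frac14,\frac34]$, the vector $\Psi$ is $\zeta^2\eta^2$ times the real vector
$$\big(\alpha(w)\cos2\theta\cos2\omega,\ \ \alpha(w)\cos2\theta\cos\omega,\ \ \alpha(w)\cos\theta,\ \ w-\tfrac12\big)^\top.$$
Each of the plane curves $(\cos2\omega,\cos\omega)$ and $(\alpha(w),w-\frac12)$ avoids the origin and meets every line through it. Choosing $\omega$, then $\theta$, then $w$, we can therefore place the real vector on any prescribed line of $\mathbb R^4$. Every key $\mathscr D\subset\mathbb R^{q+3}$ contains such a line. Thus $P\Psi(\zeta_0,\eta_0,w)=0$ for some $\zeta_0,\eta_0\in\mathbb T$ and $w\in[\frac14,\frac34]$.

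Consider the solutions of $z^{N^2}=w$:
$$z_{jl}=w^{1/N^2}e^{2\pi\mathrm i(Nj+l)/N^2},\qquad0\le j,l<N.$$
They satisfy $z_{jl}=e^{2\pi\mathrm ij/N}+O(1/N)$ and $z_{jl}^N=e^{2\pi\mathrm il/N}+O(1/N)$. Relabel $j$ and $l$ cyclically, so that index zero corresponds to the $N$-th roots of unity nearest to $\zeta_0$ and $\eta_0$. Since $\Psi$ is Lipschitz on the closed polydisc,
$$|Pg_N(z_{jl})|\le c\,(1+j+l)/N.\tag{12}$$

Let $f$ be a reconstructor of delay $\tau$ for $(g_N,\mathscr D)$, and put $h=z^\tau f$. Write $h(z)=\sum_{s=0}^{N^2-1}z^sh_s(z^{N^2})$ with $h_s\in H^2$. The discrete Parseval identity gives
$$\frac1{N^2}\sum_{j,l}|h(z_{jl})|^2\le\sum_s|h_s(w)|^2\le\frac{\|h\|_2^2}{1-w^2}.$$
On the other hand, $hPg_N=z^\tau$ and $|z_{jl}|\ge\frac14$. By (12),
$$\|f\|_2^2\ge c_\tau\sum_{0\le j,l<N}\frac1{(1+j+l)^2}\ge c_\tau\log N.$$
Lemma 2 transfers this bound to $G_N$. ∎

## VI. Illustrating Example

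Take $m=1$, $p=7$ and
$$G(z)=\big(1,\ z(1-z),\ z^2(1-z),\ \dots,\ z^6(1-z)\big)^\top.$$
This plant is admissible, minimum-phase and WOR. Its unmasked cost is
$$J(G,0)=\int_{\mathbb T}\frac1{1+6|1-z|^2}=\frac15.$$

The design in [1] selects the key inside $C\mathscr S^*$, where $\mathscr S^*$ is the infimal unobservability subspace containing $\operatorname{Im}B$. The space $C\mathscr S^*$ has dimension $m=1$ [1, Lemma 3] and contains $CB=e_1$. That design therefore returns $\mathscr D=\operatorname{span}\{e_1\}$. The masked system is left-invertible, as [1] guarantees. However, $|PG|^2=6|1-z|^2$ on $\mathbb T$, so $J(G,\mathscr D)=\infty$.

By Theorem 2(a), a random one-dimensional key has expected cost at most $\frac54\cdot\frac15=\frac14$. A random four-dimensional key has expected cost at most $1$. By Proposition 3, the cost of almost every such key is approached by causal reconstructors with sufficiently long delay.

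## VII. Conclusions and Future Work

Sensor noise separates the two kinds of output redundancy. An SOR plant can devote all $p-m$ redundant directions to masking at no cost. For admissible WOR plants, an off-line mean-square guarantee independent of the order requires two spare outputs, and the best such guarantee is $(p-m-1)/(k-1)$. No order-independent guarantee exists for the peak gain, or for a fixed delay without a further condition on the plant.

One threshold is left undetermined. For minimum-phase plants of bounded condition number, two spare outputs do not give an order-independent real-time bound, while six or more do. We have not decided the cases $k=3,4,5$, and we have not optimized the exponent of $\kappa(G)$ in Theorem 4. Our results concern the legitimate user only. Combining them with a quantitative measure of what the eavesdropper learns is a further problem.

## References

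[1] G. Yang, A. J. Gallo, A. Barboni, R. M. G. Ferrari, A. Serrani, and T. Parisini, "On the output redundancy of LTI systems: A geometric approach with application to privacy," arXiv:2409.17705, 2024.

[2] B. Kouvaritakis and A. G. J. MacFarlane, "Geometric approach to analysis and synthesis of system zeros, Part 2: Non-square systems," *Int. J. Control*, vol. 23, 1976.

[3] N. Karcanias and C. Giannakopoulos, "Necessary and sufficient conditions for zero assignment by constant squaring down," *Linear Algebra Appl.*, vol. 122–124, 1989.

[4] B. D. O. Anderson and M. Deistler, "Properties of zero-free transfer function matrices," *SICE J. Control Meas. Syst. Integr.*, vol. 1, 2008.

[5] P. Pakrooh, A. Pezeshki, L. L. Scharf, D. Cochran, and S. D. Howard, "Analysis of Fisher information and the Cramér–Rao bound for nonlinear parameter estimation after compressed sensing," arXiv:1504.01081, 2015.

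[6] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. AES-10, pp. 853–863, 1974.

[7] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096, 2026.

[8] J. R. Magnus, "The exact moments of a ratio of quadratic forms in normal variables," *Ann. Économie et de Statistique*, no. 4, 1986.

[9] M. N. Spijker, "On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem," *BIT*, vol. 31, 1991.

[10] S. V. Borodachov, D. P. Hardin, and E. B. Saff, *Discrete Energy on Rectifiable Sets*. Springer, 2019.

[11] P. A. Fuhrmann, "On the corona theorem and its application to spectral problems in Hilbert space," *Trans. Amer. Math. Soc.*, vol. 132, 1968.

[12] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981, ch. VIII.

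[13] S. Treil and B. D. Wick, "The matrix-valued $H^p$ corona problem in the disk and polydisk," *J. Funct. Anal.*, vol. 226, 2005.

## Appendix: Proof of Lemma 6

We follow Wolff's argument [12], keeping the powers of $|f|$ inside the integrals. Put
$$W=\int|f'|^2|f|^{-13/2}d\mu,\qquad\phi_j=\frac{\bar f_j}{|f|^2},\qquad Q_{jl}=\phi_j\,\bar\partial\phi_l.$$
Each $\phi_j$ is a smooth function of $f$ that is homogeneous of degree $-1$. Since $f$ is holomorphic, the chain rule gives
$$|Q_{jl}|\le c\,|f'||f|^{-3},\qquad|\partial Q_{jl}|\le c\,|f'|^2|f|^{-4}.\tag{13}$$

Let $\psi$ be a polynomial with $\psi(0)=0$ and $\|\psi\|_2=1$. The function $\varphi=|f|^{1/2}$ takes values in $(0,1]$ and satisfies
$$\partial\bar\partial\varphi=\tfrac14|f|^{-3/2}|f'|^2-\tfrac3{16}|f|^{-7/2}|f^*f'|^2\ge\tfrac1{16}|f|^{-3/2}|f'|^2.$$
Moreover,
$$\partial\bar\partial\big(e^\varphi|\psi|^2\big)=e^\varphi\big(|\psi|^2\,\partial\bar\partial\varphi+|\psi'+\psi\,\partial\varphi|^2\big).$$
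Applying (11) to $e^\varphi|\psi|^2$ yields Uchiyama's estimate
$$\int|\psi|^2|f'|^2|f|^{-3/2}d\mu\le16e.\tag{14}$$

Choose $\beta^0_{jl}$, smooth on the closed disc, with $\bar\partial\beta^0_{jl}=Q_{jl}$. The Cauchy transform of a smooth compactly supported extension of $Q_{jl}$ is such a function. By (11),
$$\int_{\mathbb T}\beta^0_{jl}\,\psi=\int\big(Q_{jl}\,\psi'+\psi\,\partial Q_{jl}\big)\,d\mu.$$
By (13) and the Cauchy–Schwarz inequality, each of the two terms has modulus at most $cW^{1/2}$. For the first term we use $|f|\le1$ and $\int|\psi'|^2d\mu=1$. For the second we use (14).

The supremum of $|\int_{\mathbb T}\beta^0_{jl}\psi|$ over these $\psi$ is the $L^2(\mathbb T)$-distance from $\beta^0_{jl}$ to $H^2$. Subtracting the nearest element of $H^2$ therefore gives $\beta_{jl}$ with $\bar\partial\beta_{jl}=Q_{jl}$ and $\|\beta_{jl}\|_2\le cW^{1/2}$. Define
$$h_j=\phi_j+\sum_l(\beta_{jl}-\beta_{lj})f_l.$$
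By antisymmetry, $\sum_jh_jf_j=\sum_j\phi_jf_j=1$. Furthermore,
$$\bar\partial h_j=\bar\partial\phi_j+\phi_j\,\bar\partial\Big(\sum_l\phi_lf_l\Big)-\Big(\sum_l\phi_lf_l\Big)\bar\partial\phi_j=0.$$
Thus $h_j$ is holomorphic. It is the sum of a function smooth on the closed disc and an element of $H^2$, so it lies in $H^2$. Finally, $\|h\|_2\le\|\phi\|_2+cW^{1/2}$ and $|\phi|=1/|f|$, which gives the stated bound. ∎
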